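# Worst-Case Guarantees for Threshold Controls in Flow Lines of Arbitrary Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work bounds the loss caused by restricting a many-machine production line to threshold controls. The line runs in discrete time and has bounded integer random capacities. The criteria are the throughput and the mean total work in process (WIP). Suppose that the capacity vectors are i.i.d., with any dependence among the machines. Then every control of less than maximal throughput is matched in throughput, with at most twice its WIP, by a coin toss between two controls having one threshold per machine. Rules that test $k$ thresholds jointly lower the factor to $1+1/k$. For capacities driven by a uniformly mixing Markov chain, the same factors hold up to a throughput loss of order $2^{-n}$ and an additive WIP term of order $n$ times the mixing time. A recursive algorithm that uses only steady-state estimates of the WIP distribution attains the factor 9, up to similar error terms. For backlogged i.i.d. demand and a discounted cost, surplus-dependent thresholds attain the factor 2. None of these factors depends on the number of machines.

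**Key Words.** Threshold controls, flow lines, work in process, near optimality, recursive algorithms, manufacturing.

## 1. Introduction

This work studies how much is lost when the optimal control of a manufacturing system is replaced by a threshold control. The question comes from Yin, Zhang, Yan, and Boukas (Ref. 1). To avoid dynamic programming in many-machine systems, they restrict attention to threshold controls and tune the thresholds by random-direction stochastic approximation. They accept on practical grounds that the best thresholds may be suboptimal and that the recursion may find only a local optimum. Neither loss is quantified. We bound the first loss for serial lines of any length, and we give a different recursion whose output is compared with the best of all controls.

We first review what is known. For one unreliable machine, Akella and Kumar (Ref. 2) and Bielecki and Kumar (Ref. 3) proved that a single threshold is optimal. For exponential machines in series, the optimal controls are described by monotone switching surfaces; see Ghoneim and Stidham (Ref. 4), Weber and Stidham (Ref. 5), and Veatch and Wein (Ref. 6). These surfaces lie in a space whose dimension grows with the number of machines, so simpler rules are used in practice.

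The best known such rule is the CONWIP rule of Spearman, Woodruff, and Hopp (Ref. 7), which caps the total WIP. In Ref. 8, Spearman and Zazanis compared it with open-loop release. In Ref. 9, Lazar proved the optimality of a window rule for a class of exponential networks, among the controls that see only the total population. Rules with several overlapping caps were tuned by simulation in Ref. 10. Comparisons with all controls have been made in limiting regimes, such as heavy traffic (Ref. 11) and rapid machine transitions (Ref. 12). Worst-case ratios for simple policies are known for other models, for example static pricing at one station (Ref. 13) and two-stage inventory systems with setup costs (Ref. 14). We know of no earlier bound that compares threshold controls with all controls, at equal throughput, uniformly in the length of the line.

Our threshold control releases a part as long as, for each $j$, at most $\theta_j$ released parts have not yet passed machine $j$. All results concern discrete time, bounded integer capacities, and a holding cost that is the same in every buffer.

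1. For i.i.d. capacity vectors, a mixture of two such controls attains any throughput below the maximum with at most twice the least possible WIP. With $k$ thresholds tested jointly, the factor is $1+1/k$ (Theorem 3.1).
2. For capacities that are functions of a uniformly mixing Markov chain, the same factors hold with explicit error terms. The thresholds are constants, although the competing control may observe the chain (Theorem 3.2).
3. One run of a simple recursion approximates the whole throughput–WIP frontier within the factor 9, again with explicit error terms. The recursion needs steady-state estimates, and its number of steps is linear in the number of machines (Theorem 3.3).
4. For backlogged i.i.d. demand and a discounted cost, thresholds that depend on the surplus are within the factor 2 for every backlog cost (Theorem 3.4).

Equality of throughput matters here, because near capacity a small change in throughput can change the required WIP by a large factor. For instance, CONWIP admits no constant factor, even with three machines (Example 4.1).

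The proofs rest on one observation. Enclose the set of states into which the optimal control releases parts in the smallest box. In any state of the box, the older half of the parts forms a state that the optimal control accepts. We therefore evaluate the optimal value function on the older parts alone. The lattice properties of the value function are of the kind established in Ref. 5. Charging for the disagreements with an optimal controller resembles the compensated coupling of Vera and Banerjee (Ref. 15). The tail estimate used for the algorithm adapts an argument of Hoffmann-Jørgensen (Ref. 16).

Section 2 describes the model and the algorithm. Section 3 gives the assumptions, the theorems, and their proofs. Section 4 works out three examples, and Section 5 discusses the limits of the results.

## 2. Formulation

Parts visit machines $1,\dots,N$ in this order, where $N\ge2$. Machine 1 always has raw material. The buffer in front of machine $j\ge2$ has size $b_j\in\{0,1,\dots,\infty\}$. Let $y_j$ be the cumulative production of machine $j$. The state space is

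$$\mathcal Y=\{y\in\mathbb Z^N:\ 0\le y_{j-1}-y_j\le b_j,\ j=2,\dots,N\}.$$

In period $t$, the capacity vector $\alpha(t)$ is a function of a noise variable $\xi(t)$. We call $u\in\mathcal Y$ a *successor* of $y$ in that period if

$$y\le u\le y+\alpha(t). \tag{1}$$

Thus a part may pass several machines in one period. A *control* is a process $y(\cdot)$ with $y(0)=0$ such that $y(t)$ is a successor of $y(t-1)$. The choice of $y(t)$ may depend on $\{\xi(s):s\le t\}$ and on randomization independent of the noise.

Put $z_j(y)=y_1-y_j$ and $\mathcal Z=z(\mathcal Y)$. Then $0=z_1\le z_2\le\dots\le z_N$, and $z_N$ is the WIP. The throughput and the mean WIP of a control are

$$\lambda(y)=\liminf_{T\to\infty}\frac{Ey_N(T)}{T},\qquad W(y)=\limsup_{T\to\infty}\frac1T\sum_{t<T}Ez_N(y(t)). \tag{2}$$

The operations $\vee$, $\wedge$, and $(\cdot)^+$ act componentwise, and an integer in a vector expression stands for the constant vector. For $d\ge0$,

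$$z\big(y\wedge(y_1-d)\big)=(z(y)-d)^+. \tag{3}$$

This operation deletes the $d$ most recently released parts.

We use the following *lattice property* of (1). If $u,u'$ are successors of $y,y'$, then $u\vee u'$ and $u\wedge u'$ are successors of $y\vee y'$ and $y\wedge y'$. Also, every state is its own successor. Hence each $y$ has a greatest successor $F_t(y)$, and the map $F_t$ is nondecreasing.

A nonempty set $\Theta\subset\mathcal Z$ is a *lower set* if $z\in\Theta$, $z'\in\mathcal Z$, and $z'\le z$ imply $z'\in\Theta$. A finite lower set defines the control

$$y^\Theta(t)=F\wedge l,\qquad F=F_t(y^\Theta(t-1)),\qquad l=\max\{i\le F_1:\ z(F\wedge i)\in\Theta\}. \tag{4}$$

In words, machines $2,\dots,N$ produce all they can, and machine 1 releases parts as long as the resulting state stays in $\Theta$. If $u\le F$ and $z(u)\in\Theta$, then $z(F\wedge u_1)\le z(u)$, so $u\le F\wedge l$. It follows that (4) is a control and that its one-step map is nondecreasing. This map also commutes with the addition of constants.

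We call (4) a *threshold control of order $k$* if $\mathcal Z\setminus\Theta$ is a finite union of sets of the form

$$\{z:\ z_j>\theta_j\text{ for all }j\in I\},\qquad |I|\le k.$$

Order 1 means $\Theta=\{z:z_j\le\theta_j,\ j=2,\dots,N\}$. A *mixture* of two controls selects one of them by a possibly biased coin toss at time 0. We write $P_\Theta$ and $E_\Theta$ for the long-run distribution of $z$ under (4) and its expectation. We write $\lambda_\Theta$ and $W_\Theta$ for the quantities in (2). The required limits exist by Lemma 3.1 below.

**Example 2.1.** Let each machine alternate between up and down according to its own two-state Markov chain. This is the usual unreliable flow line. If $\alpha_N(t)$ is read as the demand, then the last buffer holds finished goods and unmet demand is lost. In that case, $p\lambda-W$ is the long-run profit for the price $p$ and unit holding cost. If $\alpha_1(t)$ is read as a stream of orders, the problem is one of admission control. A uniformized line of exponential machines corresponds to i.i.d. random unit vectors $\alpha(t)$.

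We now state the algorithm. Fix integers $m\ge0$ and $R\ge1$, and start with $\theta^0_j=2^R-1$ for $j=2,\dots,N$. Let

$$\Theta^i=\{z:\ z_j\le\theta^i_j+m\text{ for all }j\}.$$

If $\theta^i=0$, stop. Otherwise, run the line under $\Theta^i$. For each $L\in\{1,2,4,\dots\}$ with $L\le\theta^i_N$, estimate

$$g_i(L)=E_{\Theta^i}\min\{L,\ (z_N-m-L+1)^+\}. \tag{5}$$

Let $L_i$ have the largest estimate, and let $j_i$ be the least $j$ with $\theta^i_j\ge L_i$. Set

$$\theta^{i+1}_{j_i}=L_i-1,\qquad \theta^{i+1}_j=\theta^i_j\quad\text{for }j\ne j_i. \tag{6}$$

The numbers $g_i(L)$ split the mean of $(z_N-m)^+$ into dyadic ranges. The algorithm finds the range that contributes most and tightens the first threshold that reaches it. It uses neither gradients nor a target throughput.

## 3. Near Optimality of Threshold Controls

### 3.1. Comparison with an Arbitrary Control

We assume (A1) throughout, together with either (A2) or (A3).

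**(A1)** The process $\{\xi(t):t\in\mathbb Z\}$ is a stationary Markov chain on a Borel space, with marginal law $\pi$. For some integer $c\ge1$, $\alpha(t)=\alpha(\xi(t))\in\{0,1,\dots,c\}^N$.

**(A2)** The variables $\xi(t)$ are i.i.d.

**(A3)** There is an integer $\tau\ge1$ such that, for all $\xi$ and all measurable $B$,
$$P(\xi(\tau)\in B\mid\xi(0)=\xi)\le\tfrac98\pi(B).$$

**Remark 3.1.** No independence among the machines is assumed, and $\alpha(\cdot)$ itself need not be Markovian. Condition (A3) holds for every finite irreducible aperiodic chain. Under (A2), it holds with $\tau=1$.

To treat the two cases together, fix an integer $n\ge0$ and put

$$(\sigma,m,\delta)=(0,0,0)\ \text{ under (A2)},\qquad(\sigma,m,\delta)=(3\tau,\ nc\tau,\ 2^{-n})\ \text{ under (A3)}. \tag{7}$$

**Lemma 3.1.** For every finite lower set $\Theta$, the laws of $z(y^\Theta(t))$ converge in the Cesàro sense, and $Ey^\Theta_N(t)/t$ converges.

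**Proof.** Let $e_t\in L^2(P;\mathbb R^\Theta)$ be the indicator vector of the state $z$ at time 0 of a line started empty at time $-t$. Then $e_{t+1}=Ue_t$, where $U$ shifts the noise by one period and multiplies by the zero-one matrix of the one-step map at time 0. Products of such matrices have norm at most $|\Theta|^{1/2}$, so $U$ is power bounded. The Cesàro averages of a power-bounded operator on a Hilbert space converge strongly (Ref. 17, Chapter 2). This proves the first claim. The output in period 1 is a bounded function of the state at time 0 and of $\xi(1)$, so the second claim follows as well. □

Fix a price $p\ge0$ and a discount factor $\gamma\in(0,1)$. Define the linear reward

$$r(y)=(1-\gamma)py_N-z_N(y).$$

Let $V(y,\xi)$ be the supremum of $E\sum_{t\ge0}\gamma^tr(y(t))$ when $y(0)=y$ and $\xi(0)=\xi$. Since the capacities are bounded, $V(y,\cdot)$ is bounded for each $y$. Moreover, $V$ is the limit of value iteration for the equation

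$$V(y,\xi)=r(y)+\gamma E_\xi\max_uV(u,\xi(1)), \tag{8}$$

where $u$ ranges over the successors of $y$. We omit the argument $\xi$ when it is fixed. The function $V$ has three properties:

$$V(y+1)=V(y)+p, \tag{9a}$$
$$V(y\vee y')+V(y\wedge y')\ge V(y)+V(y'), \tag{9b}$$
$$V(y)\le V(y')\quad\text{if }y\le y'\text{ and }y_1=y_1'. \tag{9c}$$

Indeed, the initial function $py_N$ has them, and each iteration of (8) preserves them. For (9a) this is immediate, and for (9b) it follows from the lattice property. For (9c), if $u$ is a successor of $y$, then $u\vee y'$ is a successor of $y'$ with the same first component as $u$.

Write $\check y=y\wedge(y_1-1)$. By (9a), the marginal value of the newest part,

$$v(z,\xi)=V(y,\xi)-V(\check y,\xi),$$

depends on $y$ only through $z=z(y)$. Also, $v(0,\xi)=p$.

**Lemma 3.2.** The function $v$ is nonincreasing in $z$. For $z\ne0$,

$$-1+\gamma E_\xi[v(z,\xi(1))\wedge0]\ \le\ v(z,\xi)\ \le\ -1+\gamma E_\xi\, v\big((z-c)^+,\xi(1)\big). \tag{10}$$

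**Proof.** Let $y\le y'$ and $y_1=y_1'$. Then $y\wedge\check y'=\check y$. Also, $y\vee\check y'\le y'$, with equal first components. By (9b) and (9c),

$$V(y')+V(\check y)\ge V(y)+V(\check y').$$

This proves the monotonicity.

Now let $z=z(y)\neq0$ and $l=y_1$. Then $r(y)-r(\check y)=-1$. We compare the maxima in (8) for $y$ and $\check y$ at a fixed value of $\xi(1)$.

For the lower bound, let $u$ be an optimal successor of $\check y$. Then $u\vee y$ is a successor of $y$. If $u_1\ge l$, then $V(u\vee y)\ge V(u)$ by (9c). If $u_1=l-1$, then $(u\vee y)\wedge(l-1)=u$ and $z(u\vee y)\le z$. In that case, $V(u\vee y)-V(u)\ge v(z)$.

For the upper bound, let $u$ be an optimal successor of $y$. By the lattice property,

$$u'=(u-1)\vee\big(u\wedge(l-1)\big)$$

is a successor of $(y-1)\vee\check y=\check y$. The meet of the same two vectors is $(u\wedge l)-1$. Hence (9a) and (9b) give

$$V(u)-V(u')\le V(u\wedge l)-V(u\wedge(l-1))=v(z(u\wedge l)).$$

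Since $z(u\wedge l)\ge(z-c)^+$, the monotonicity completes the proof. □

Define

$$\Omega=\{z\in\mathcal Z:\ v(z,\xi)\ge-\sigma\text{ for all }\xi\}. \tag{11}$$

This is a lower set. The next lemma shows that a part released well outside $\Omega$ has little value, whatever the state of the noise.

**Lemma 3.3.**

(i) If $(z-m)^+\notin\Omega$, then $v(z,\xi)\le\delta p$ for all $\xi$.

(ii) For all $\gamma$ sufficiently close to 1, $\Omega\subset\{z:z_N\le c(p+\sigma)\}$.

**Proof.** (i) Under (A2), $v$ does not depend on $\xi$, and the claim follows from (11). Assume (A3), and let $v^+$ and $v^-$ be the positive and negative parts of $v$. Iterating (10) gives, for every $z$,

$$v^-(z,\xi)\le\tau+E_\xi v^-(z,\xi(\tau)),\qquad v^+(z,\xi)\le E_\xi v^+\big((z-c\tau)^+,\xi(\tau)\big). \tag{12}$$

Let $w\notin\Omega$. Then $A=\sup_\xi v^-(w,\xi)$ is finite and exceeds $3\tau$. By (12) and (A3),

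$$A\le\tau+\tfrac98A\,\pi\{v(w,\cdot)<0\}.$$

Thus $\pi\{v(w,\cdot)<0\}\ge16/27$. A second use of (A3) yields

$$P_\xi\{v(w,\xi(\tau))>0\}\le\tfrac98\cdot\tfrac{11}{27}<\tfrac12.$$

Put $B(z)=\sup_\xi v^+(z,\xi)$, so that $B\le p$. By (12), $B(z)\le B((z-c\tau)^+)/2$ whenever $(z-c\tau)^+\notin\Omega$. If $(z-nc\tau)^+\notin\Omega$, this step can be applied $n$ times, because $\Omega$ is a lower set. Hence $B(z)\le2^{-n}p$.

(ii) Let $q=\lfloor p+\sigma\rfloor+1$. If $z_N>c(p+\sigma)$, the upper bound in (10) can be applied $q$ times. It gives $v(z,\xi)\le p-\sum_{i<q}\gamma^i$, which is less than $-\sigma$ for $\gamma$ close to 1. □

By (ii), only finitely many sets $\Omega$ occur for $\gamma$ near 1. Choose a sequence $\gamma\uparrow1$ along which $\Omega$ is a fixed set $\Omega_p$. Define

$$a_p(z)=\max\{z_N-d:\ 0\le d\le z_N,\ (z-d)^+\in\Omega_p\}. \tag{13}$$

This is the largest number of oldest parts that form, by themselves, a state of $\Omega_p$.

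**Lemma 3.4.** Let $\Theta$ be a finite lower set containing every $z\in\mathcal Z$ with $(z-m)^+\in\Omega_p$. Then, for every control $y$ with $W(y)<\infty$,

$$p\lambda(y)-W(y)\le p(\lambda_\Theta+c\delta)-E_\Theta a_p(z)+c\sigma. \tag{14}$$

**Proof.** Fix $\gamma$ in the chosen sequence. Write $z(t)=z(y^\Theta(t))$, and put

$$\underline l_t=y_N^\Theta(t)+a_p(z(t)),\qquad\bar l_t=y_1^\Theta(t).$$

We construct an auxiliary process $s(t)=y^\Theta(t)\wedge l_t$, with $l_0=0$ and $\underline l_t\le l_t\le\bar l_t$. It need not satisfy (1).

Given $s(t-1)$, let $u$ be a successor of $s(t-1)$ that maximizes $V(\cdot,\xi(t))$. Let $l_t$ be the point of $[\underline l_t,\bar l_t]$ nearest to $u_1$. Since $u_1\ge l_{t-1}$ and $\bar l_t\ge l_{t-1}$, we have $l_t\ge l_{t-1}$.

Put $F=F_t(y^\Theta(t-1))$, so that $s(t)=F\wedge l_t$. Since $s(t-1)\le y^\Theta(t-1)$, we have $u\le F$. Hence $V(u)\le V(F\wedge u_1)$ by (9c). Furthermore, for $i\le F_1$,

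$$V(F\wedge i)-V(F\wedge(i-1))=v(z(F\wedge i)).$$

There are three cases.

- If $\underline l_t\le u_1\le\bar l_t$, then $F\wedge u_1=s(t)$.
- If $u_1>\bar l_t$, then $z(F\wedge i)\notin\Theta$ for $\bar l_t<i\le u_1$, by (4). There are at most $c$ such $i$. Lemma 3.3(i) gives $V(F\wedge u_1)\le V(s(t))+c\delta p$.
- If $u_1<\underline l_t$, then $z(F\wedge i)\in\Omega_p$ for $u_1<i\le\underline l_t$, by (3) and (13). Thus $V(F\wedge u_1)\le V(s(t))+\sigma(l_t-l_{t-1})$.

Let $E_{t-1}$ denote conditioning on the noise up to time $t-1$. In all cases, (8) gives

$$V(s(t-1),\xi(t-1))\le r(s(t-1))+\gamma E_{t-1}\big[V(s(t),\xi(t))+c\delta p+\sigma(l_t-l_{t-1})\big]. \tag{15}$$

We have $s_N(t)=y_N^\Theta(t)$ and $z_N(s(t))\ge a_p(z(t))$. Since $0\le l_t\le ct$, summation by parts gives $\sum_{t\ge1}\gamma^t(l_t-l_{t-1})\le c/(1-\gamma)$. Iterate (15). The remainder vanishes because $V$ grows at most linearly in $y$. Therefore

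$$E\sum_{t\ge0}\gamma^tr(y(t))\le EV(0,\xi(0))\le E\sum_{t\ge0}\gamma^t\big[(1-\gamma)py_N^\Theta(t)-a_p(z(t))+c\delta p+c\sigma\big].$$

Multiply by $1-\gamma$ and let $\gamma\uparrow1$ along the sequence. By the Abelian inequalities, the lower limit of the left side is at least $p\lambda(y)-W(y)$. By Lemma 3.1, the right side tends to the right side of (14). □

### 3.2. Bounds at Equal Throughput

For a lower set $\Omega$ and $k\ge1$, define

$$\Omega^{(k)}=\{z\in\mathcal Z:\ \text{for each }I\text{ with }|I|\le k,\text{ some }w\in\Omega\text{ has }w_j\ge z_j\text{ for all }j\in I\}.$$

Clearly, $\Omega\subset\Omega^{(k)}$. The next lemma is the reason why $N$ does not appear in the bounds.

**Lemma 3.5.** If $z\in\Omega^{(k)}$ and $d=\lfloor z_N/(k+1)\rfloor$, then $(z-d)^+\in\Omega$.

**Proof.** For each $i=1,\dots,k$, put into $I$ the least index $j$ with $z_j\ge i(d+1)$, if there is one. Choose $w\in\Omega$ for this set $I$. Fix any $j$, and let $i=\lfloor z_j/(d+1)\rfloor$. Since $z_N<(k+1)(d+1)$, we have $i\le k$. The components of $w$ are nonnegative and nondecreasing, so

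$$w_j\ge i(d+1)\ge z_j-d.$$

Thus $(z-d)^+\le w$, and $\Omega$ is a lower set. □

We also need a consequence of linear programming duality. Suppose that finitely many pairs $(\lambda_i,h_i)$ satisfy

$$\max_i\,(p\lambda_i-h_i)\ge p\lambda-h\quad\text{for all }p\ge0. \tag{16}$$

Then some convex combination of at most two of them has first coordinate at least $\lambda$ and second coordinate at most $h$. To see this, minimize $\sum q_ih_i$ over the probability vectors $q$ with $\sum q_i\lambda_i\ge\lambda$. The dual value is $\sup_{p\ge0}\min_i[h_i-p(\lambda_i-\lambda)]$, which is at most $h$. A basic optimal solution has at most two positive weights.

**Theorem 3.1.** Assume (A1) and (A2), and let $k\ge1$.

(i) For each $p\ge0$, there is a threshold control $\Theta$ of order $k$ such that, for every control $y$,

$$p\lambda_\Theta-\frac{k}{k+1}W_\Theta\ge p\lambda(y)-W(y).$$

(ii) Let $W(y)<\infty$, and suppose that some control with finite mean WIP has a larger throughput than $y$. Then a mixture of two threshold controls of order $k$ satisfies

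$$\lambda\ge\lambda(y),\qquad W\le(1+1/k)\,W(y).$$

**Theorem 3.2.** Assume (A1) and (A3), and let $k\ge1$ and $n\ge0$ be integers. For every control $y$ with $W(y)<\infty$, a mixture of two threshold controls of order $k$ satisfies

$$\lambda\ge\lambda(y)-c\,2^{-n},\qquad W\le(1+1/k)\,W(y)+(n+6)c\tau.$$

**Proof of Theorems 3.1 and 3.2.** Put

$$\Theta_p=\{z\in\mathcal Z:\ (z-m)^+\in\Omega_p^{(k)}\}.$$

This is a lower set contained in $\{z_N\le m+c(p+\sigma)\}$. For each $I$, the vectors $(z_j)_{j\in I}$ that violate the defining condition form an upper set in $\mathbb Z_+^I$. Such a set is a finite union of orthants. Hence $\Theta_p$ has order $k$.

By Lemma 3.5, $a_p(z)\ge\frac{k}{k+1}(z_N-m)$ on $\Theta_p$. Lemma 3.4 then gives, for $\Theta=\Theta_p$,

$$p(\lambda_\Theta+c\delta)-\frac{k}{k+1}(W_\Theta-m)\ge p\lambda(y)-W(y)-c\sigma. \tag{17}$$

Under (A2), this is Theorem 3.1(i).

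Next, we find a control $\Theta'$ of order $k$ with $\lambda_{\Theta'}+c\delta>\lambda(y)$. Since $a_p\ge0$, (14) shows that, for any control $y'$ with finite mean WIP,

$$\lambda_{\Theta_p}\ge\lambda(y')-c\delta-(W(y')+c\sigma)/p.$$

Under (A2), use this with $\lambda(y')>\lambda(y)$ and a large $p$. Under (A3), use it with $y'=y$, a large $p$, and $n+1$ in place of $n$.

The single control $\Theta'$ satisfies (17) for all sufficiently large $p$. The remaining values of $p$ are bounded, so they produce only finitely many sets $\Theta_p$. Thus (16) applies. It yields a mixture of two controls with

$$\lambda+c\delta\ge\lambda(y),\qquad W\le(1+1/k)(W(y)+c\sigma)+m.$$

Substituting (7) completes the proof. □

### 3.3. Performance of the Recursive Algorithm

The thresholds above are defined through the value function. We now show that the recursion (5)–(6) finds comparable ones without it. The first step is to show that the WIP under (4) cannot have a heavy tail.

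**Lemma 3.6.** Assume (A1) and (A3). Let $\Theta$ be a finite lower set, and suppose that $P_\Theta(z_N\ge x)\le1/8$. Then

$$W_\Theta\le\tfrac65E_\Theta[z_N\wedge(2x+2c\tau)].$$

**Proof.** Let $Z(s,t)$ be the WIP at time $t$ of the line started empty at time $s$. For $s'\le s\le t$,

$$|Z(s',t)-Z(s,t)|\le Z(s',s). \tag{18}$$

Indeed, at time $s$, the line started at $s'$ lies between two constant vectors that differ by $Z(s',s)$. The dynamics preserve order and commute with the addition of constants, which gives (18).

Put $h=2x+c\tau$. Let $G_s$ be the event that $s\ge1$ is the least integer with $Z(-s,0)\ge h$, and let $\eta=\sum_sP(G_s)$. The WIP rises by at most $c$ in a period. Hence, by (18), $h\le Z(-s,0)\le h+c$ on $G_s$. For $t\ge s+\tau$, put $Z'=Z(-t,-s+1-\tau)$. Using (18) again,

$$|Z(-t,0)-h|\le Z'+c\tau\quad\text{on }G_s. \tag{19}$$

Outside $\bigcup_sG_s$, we have $Z(-t,0)<h$.

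The event $G_s$ depends on the noise from time $-s+1$ on. The variable $Z'$ depends on the noise up to time $-s+1-\tau$. By (A3), for every $f\ge0$,

$$E[f(Z');G_s]\le\tfrac98P(G_s)\,Ef(Z').$$

On $G_s$, (19) gives $(Z(-t,0)-h-c\tau)^+\le Z'$. It also gives $Z(-t,0)\ge x$ whenever $Z'<x$. Sum over $s\le t-\tau$, and take Cesàro limits in $t$. All the variables are bounded, and $\sum_{s>t-\tau}P(G_s)\to0$. By Lemma 3.1 and dominated convergence,

$$E_\Theta(z_N-2x-2c\tau)^+\le\tfrac98\eta W_\Theta,\qquad P_\Theta(z_N\ge x)\ge\eta\big[1-\tfrac98P_\Theta(z_N\ge x)\big].$$

The second inequality gives $\eta\le8/55$. The first then gives

$$\tfrac{46}{55}W_\Theta\le E_\Theta[z_N\wedge(2x+2c\tau)],$$

and $55/46<6/5$. □

**Theorem 3.3.** Assume (A1) and either (A2) or (A3), with $\tau=1$ in the first case. Let $(\sigma,m,\delta)$ be given by (7). Fix $\bar p>0$, and choose $R\ge1$ with $2^R>c(\bar p+\sigma)$. Suppose that every estimate of (5) has an error of at most $\epsilon$. Then the algorithm stops after at most $(N-1)R$ steps. For every control $y$ with $W(y)<\infty$, a mixture of two of the controls $\Theta^i$ satisfies

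$$\lambda\ge\lambda(y)-c\delta-\frac{W(y)+c\sigma}{\bar p},\qquad W\le9W(y)+9c\sigma+3m+3c\tau+18\epsilon.$$

**Proof.** By induction, $\theta^i_j$ is nondecreasing in $j$ and has the form $2^q-1$ with $0\le q\le R$. Each step lowers one exponent. This proves the bound on the number of steps. Put $h_i=g_i(L_i)$, and put $h_i=0$ for the final iterate.

*Step 1.* We show that

$$W_{\Theta^i}\le9h_i+3m+3c\tau+18\epsilon. \tag{20}$$

For the final iterate, $W_{\Theta^i}\le m$. Otherwise, let $g^*$ be the maximum of $g_i(L)$ over all powers of two. Since $g_i(L)=0$ for $L>\theta^i_N$, we have $g^*\le h_i+2\epsilon$.

Let $L$ be the least power of two with $L\ge8g^*$, and put $x=m+2L-1$. By (5), $P_{\Theta^i}(z_N\ge x)\le g_i(L)/L\le1/8$. Moreover,

$$E_{\Theta^i}[z_N\wedge(2x+2c\tau)]\le2m+2c\tau+E_{\Theta^i}[(z_N-m)^+\wedge(4L-1)].$$

The last expectation is the sum of $g_i(L')$ over the powers of two $L'\le2L$. The terms with $L'\ge L/16$ number at most six, and each is at most $g^*$. If any other terms exist, then $L<16g^*$. Since $g_i(L')\le L'$, those terms add up to less than $L/16<g^*$. The sum is therefore at most $7g^*$, and Lemma 3.6 gives (20).

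*Step 2.* We show that, for $0\le p\le\bar p$,

$$\max_i\big[p(\lambda_{\Theta^i}+c\delta)-h_i\big]\ge p\lambda(y)-W(y)-c\sigma. \tag{21}$$

Let $\theta^*_j=\max\{w_j:w\in\Omega_p\}$. By Lemma 3.3(ii), $\theta^0\ge\theta^*$. Let $i$ be the last index with $\theta^i\ge\theta^*$. Lemma 3.4 applies to $\Theta^i$, so it suffices to prove that $E_{\Theta^i}a_p(z)\ge h_i$. This is clear if $i$ is the final index.

Otherwise, write $L=L_i$ and $j=j_i$. Since $\theta^{i+1}\not\ge\theta^*$, some $w\in\Omega_p$ has $w_j\ge L$. By the choice of $j$, every $z\in\Theta^i$ has $z_{j-1}\le m+L-1$. Put

$$d=\max\{m+L-1,\ z_N-L\}.$$

The components of $(z-d)^+$ vanish before index $j$ and are at most $L$ from index $j$ on. Thus $(z-d)^+\le w$, and

$$a_p(z)\ge(z_N-d)^+=\min\{L,(z_N-m-L+1)^+\}.$$

Taking expectations proves (21).

*Step 3.* Put $h=W(y)+c\sigma$ and $\lambda'=\lambda(y)-h/\bar p$. For $p\le\bar p$, (21) remains true with $\lambda'$ in place of $\lambda(y)$. An index $i$ attaining the maximum at $\bar p$ satisfies

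$$\bar p(\lambda_{\Theta^i}+c\delta-\lambda')\ge h_i\ge0.$$

Hence the same index serves for all $p>\bar p$. By (16), some mixture of two iterates has throughput at least $\lambda'-c\delta$ and a mean value of $h_i$ at most $h$. Now apply (20). □

**Remark 3.2.** The number of steps grows only logarithmically in $\bar p$, so the last throughput error is cheap to reduce. Also, (21) bounds the optimal profit from above by quantities observed along the run. The algorithm thus certifies its own accuracy on each instance.

### 3.4. Backlogged Demand

We turn to the inventory/backlog cost used in Refs. 1–3. Let the demand in period $t$ be a function of $\xi(t)$ with values in $\{0,\dots,c\}$, and let $D(t)$ be the cumulative demand. Regard machine $N$ as the shipping operation, and add the constraint $y_N(t)\le D(t)$. The surplus of the first machine is $x=y_1-D$. For $\beta>0$ and $\gamma\in(0,1)$, let $J^*$ be the infimum of

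$$J=E\sum_{t\ge0}\gamma^t\big[z_N(t)+\beta(D(t)-y_N(t))\big].$$

**Theorem 3.4.** Assume (A1) and (A2). There are nonincreasing functions $\theta_j:\mathbb Z\to\{-1,0,1,\dots,\infty\}$ with the following property. The rule (4), applied with the conditions $z_j\le\theta_j(x)$ for $j=2,\dots,N$, satisfies

$$E\sum_{t\ge0}\gamma^t\big[\tfrac12z_N(t)+\beta(D(t)-y_N(t))\big]\le J^*.$$

In particular, $J\le2J^*$.

**Proof.** Use the state $(y,D)$ and the linear reward $r=-z_N-\beta(D-y_N)$. The lattice property still holds. As in (9), the value function is supermodular in $(y,D)$, and it satisfies (9c) for fixed $D$. It is also unchanged when 1 is added to all $N+1$ coordinates. Put

$$v(z,x)=V(y,D)-V(\check y,D).$$

If $(y,D)\le(y',D')$ and $y_1=y_1'$, apply supermodularity to $(y,D)$ and $(\check y',D')$, and then apply (9c). This shows that $v$ is nonincreasing in $(z,x)$.

If $y$ is a constant vector, replace any trajectory from $\check y$ by its maximum with $y$. This increases neither the WIP nor the backlog. Hence $v(0,x)\ge0$ for every state with $z=0$.

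Let $\Omega$ be the set of states with $v\ge0$, and define

$$\theta_j(x)=\sup\{w_j:\ (w,x')\in\Omega,\ x'\ge x\},\qquad\sup\varnothing=-1.$$

Every state of $\Omega$ satisfies the threshold conditions. Conversely, let $(z,x)$ satisfy them, with $z_N\ge1$. Put $d=\lfloor z_N/2\rfloor$, and let $j$ be the least index with $z_j>d$. Some $(w,x')\in\Omega$ has $w_j\ge z_j$ and $x'\ge x$. Since $z_N-d\le d+1$,

$$\big((z-d)^+,\,x-d\big)\le(w,x').$$

Thus deleting at most half of the parts, newest first, always leaves a state of $\Omega$.

Construct $s(t)$ as in the proof of Lemma 3.4, with $\underline l_t=y_N(t)+\lceil z_N(t)/2\rceil$. We have $v\ge0$ on $\Omega$, and $v<0$ wherever a threshold is violated. The three cases of that proof therefore give (15) with $\sigma=\delta=0$. Consequently,

$$-J^*=V(0,0)\le E\sum_{t\ge0}\gamma^tr(s(t),D(t)).$$

Finally, $s_N(t)=y_N(t)$ and $z_N(s(t))\ge z_N(t)/2$. □

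## 4. Examples

The first example shows that a single cap on the total WIP is not enough.

**Example 4.1.** Take $N=3$ and infinite buffers. Let $\alpha_1=2$ and $\alpha_2=1$. Let $\alpha_3(t)$ be i.i.d., equal to 0 with probability $1/3$ and to 2 otherwise.

Under the thresholds $(\theta_2,\theta_3)=(0,K)$, the content of the last buffer is a reflected random walk on $\{0,\dots,K\}$. Its stationary probabilities are proportional to $2^{-i}$. Hence

$$\lambda=1-\frac1{3(2^{K+1}-1)},\qquad W=1-\frac{K+1}{2^{K+1}-1}<1.$$

CONWIP with cap $K$ has the thresholds $(K,K)$. It produces the same processes $y_2$ and $y_3$, and so the same throughput. Its WIP, however, never decreases and eventually equals $K$. The throughput above is concave and increasing in $K$. A mixture of CONWIP rules therefore needs $W\ge K$ to attain it, and its ratio to the optimum exceeds $K$.

The second example shows that the error terms in Theorem 3.2 cannot both be dropped.

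**Example 4.2.** Take $N=2$, an infinite buffer, and $T\ge2$. Let $\xi$ move from state 1 to state 2, and from state 2 to state 3. From state 3, it moves to state 1 with probability $1/T$ and stays otherwise. Let $\alpha=(1,0)$ in states 1 and 3, and $\alpha=(0,1)$ in state 2.

Releasing only in state 1 gives $\lambda=W=1/(T+2)$. The threshold 0 gives no throughput. Any positive threshold gives $W\ge(T+1)/(T+2)$ and $\lambda\le1/(T+2)$. Thus every mixture of threshold controls has $W\ge(T+1)\lambda$.

The third example shows that these error terms are negligible for long unreliable lines.

**Example 4.3.** Consider $N$ independent two-state machines with zero capacity when down. Let all the failure and repair probabilities lie in $[q,1-q]$, where $0<q\le1/2$. For each machine, the $\tau$-step transition probabilities are at most $1+(1-2q)^\tau/q$ times the stationary ones. Hence (A3) holds with

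$$\tau=\big\lceil(2q)^{-1}\ln(9N/q)\big\rceil.$$

In one period, a part can advance only until it meets a failed machine. Given the past, its expected number of operations is therefore at most $1/q$. At most $z_N+c$ parts move in the period. Thus every control satisfies

$$W(y)\ge qN\lambda(y)-c.$$

Fix $q$, $c$, and a positive lower bound on $\lambda(y)$, and take $n=\lceil\sqrt N\rceil$ in Theorem 3.2. The resulting mixture of threshold controls loses at most $c\,2^{-\sqrt N}$ in throughput. Its WIP is at most

$$\big[1+1/k+O(N^{-1/2}\log N)\big]\,W(y).$$

## 5. Concluding Remarks

For serial lines with total WIP as the criterion, the restriction to threshold controls proposed in Ref. 1 costs a bounded factor, whatever the number of machines. The bound is free of error terms for i.i.d. capacities and has explicit error terms under uniform mixing. Thresholds with a global guarantee can be found from the WIP distribution alone.

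Several limits should be noted. We do not know whether the factors 2 and 9 are best possible. Theorem 3.3 counts steady-state estimates and does not bound the length of each simulation run. It also says nothing about the local optima reached by the random-direction method of Ref. 1, although its output could serve as a starting point for that method.

If the holding costs of the buffers differ by a ratio of at most $\rho$, the factors in Theorems 3.1–3.3 are multiplied by at most $\rho$. We have no bound that is uniform in $\rho$. Finally, the noise here is exogenous. The promotion threshold of Ref. 1 changes the law of the demand, and a guarantee for it remains open.

## References

1. YIN, G., ZHANG, Q., YAN, H. M., and BOUKAS, E. K., *Random-Direction Optimization Algorithms with Applications to Threshold Controls*, Journal of Optimization Theory and Applications, Vol. 110, pp. 211–233, 2001.
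2. AKELLA, R., and KUMAR, P. R., *Optimal Control of Production Rate in a Failure-Prone Manufacturing System*, IEEE Transactions on Automatic Control, Vol. 31, pp. 116–126, 1986.
3. BIELECKI, T. R., and KUMAR, P. R., *Optimality of Zero-Inventory Policies for Unreliable Manufacturing Systems*, Operations Research, Vol. 36, pp. 532–541, 1988.
4. GHONEIM, H. A., and STIDHAM, S., *Control of Arrivals to Two Queues in Series*, European Journal of Operational Research, Vol. 21, pp. 399–409, 1985.
5. WEBER, R. R., and STIDHAM, S., *Optimal Control of Service Rates in Networks of Queues*, Advances in Applied Probability, Vol. 19, pp. 202–218, 1987.
6. VEATCH, M. H., and WEIN, L. M., *Optimal Control of a Two-Station Tandem Production/Inventory System*, Operations Research, Vol. 42, pp. 337–350, 1994.
7. SPEARMAN, M. L., WOODRUFF, D. L., and HOPP, W. J., *CONWIP: A Pull Alternative to Kanban*, International Journal of Production Research, Vol. 28, pp. 879–894, 1990.
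8. SPEARMAN, M. L., and ZAZANIS, M. A., *Push and Pull Production Systems: Issues and Comparisons*, Operations Research, Vol. 40, pp. 521–532, 1992.
9. LAZAR, A. A., *Optimal Flow Control of a Class of Queueing Networks in Equilibrium*, IEEE Transactions on Automatic Control, Vol. 28, pp. 1001–1007, 1983.
10. GAURY, E. G. A., KLEIJNEN, J. P. C., and PIERREVAL, H., *A Methodology to Customize Pull Control Systems*, Journal of the Operational Research Society, Vol. 52, pp. 789–799, 2001.
11. WEIN, L. M., *Scheduling Networks of Queues: Heavy Traffic Analysis of a Two-Station Network with Controllable Inputs*, Operations Research, Vol. 38, pp. 1065–1078, 1990.
12. SETHI, S. P., and ZHANG, Q., *Hierarchical Decision Making in Stochastic Manufacturing Systems*, Birkhäuser, Boston, Massachusetts, 1994.
13. BERGQUIST, J., and ELMACHTOUB, A. N., *Static Pricing Guarantees for Queueing Systems*, Preprint, 2023.
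14. HU, M., *A Tight $\sqrt2$ Guarantee for Echelon Stock $(R,nQ)$ Policies in Two-Stage Stochastic Serial Systems*, Preprint, arXiv:2609.06318, 2026.
15. VERA, A., and BANERJEE, S., *The Bayesian Prophet: A Low-Regret Framework for Online Decision Making*, Management Science, Vol. 67, pp. 1368–1391, 2021.
16. HOFFMANN-JØRGENSEN, J., *Sums of Independent Banach Space Valued Random Variables*, Studia Mathematica, Vol. 52, pp. 159–186, 1974.
17. KRENGEL, U., *Ergodic Theorems*, de Gruyter, Berlin, Germany, 1985.
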